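# Overlapping communities in multi-layer directed networks with arbitrary three-way fixed effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block models attribute differences between edge probabilities to communities, although real edges also reflect distance, history and size. We study the multi-layer mixed membership stochastic co-block model after every edge probability has been multiplied by an unknown sender–receiver effect, sender–layer effect and receiver–layer effect. With $n$ nodes and $L$ layers there are $n^2+2nL$ such effects. They are bounded above and below but otherwise arbitrary, they may depend on the memberships, and they destroy the low-rank structure on which spectral methods rely. With one layer, nothing can be learned. We prove that two layers suffice to identify both membership matrices. We then construct an estimator whose error at every node is $O(\sqrt{\log n/(n\rho L)})$ in sparse networks of density $\rho$. This rate is minimax optimal even when all the effects are known. The estimator is consistent as soon as $n\rho L\gg\log n$, and it runs in polynomial time if also $\rho^2n^2L\gg\log n$, the usual sparsity condition for spectral methods without confounding.

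## 1. Introduction

A multi-layer directed network records several kinds of asymmetric relation among the same nodes. World trade is the standard example: countries are nodes, products are layers, and edges join exporters to importers. A node may belong partly to several communities, and its sending and receiving communities may differ. For such data, Qing [1] proposed the multi-layer mixed membership stochastic co-block model (multi-layer MM-ScBM), together with a spectral estimator of the memberships.

In that model, memberships explain all variation of the edge probabilities within a layer. Yet in the trade analysis of [1], neighbouring countries receive similar memberships and the smallest traders appear highly mixed. The model cannot tell whether such findings reflect communities or merely distance and size. Trade economists guard against this confounding with three-way fixed effects [2], which give a free parameter to every sender–receiver, sender–layer and receiver–layer pair.

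This article asks whether overlapping communities can be discovered under the same protection. There are three obstacles. The pair effects can reproduce any single layer and can give every layer full rank. A sparse network has far fewer edges than effects. Finally, the known way to cancel the effects uses configurations of four edges that a sparse network may not contain at all [3]. As Table 1 shows, existing guarantees cover either memberships or three-way effects.

**Table 1.** Scope of related theoretical results.

| Work | Directed? | Overlapping communities? | Node–layer effects? | Unobserved pair effects? |
|---|---|---|---|---|
| Lei and Lin [5] | No | No | No | No |
| Su et al. [6] | Yes | No | No | No |
| Qing [1]; Agterberg and Zhang [7] | Yes | Yes | No | No |
| Agterberg et al. [8] | No | No | Yes | No |
| Park and Arroyo [9] | No | Yes | Yes | No |
| Muris and Pakel [3]; Resende et al. [4] | Yes | No communities | Yes | Yes |
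| This article | Yes | Yes | Yes | Yes |

Our contributions are the following.

(1) We prove that overlapping memberships are identifiable under three-way fixed effects from two layers. Additional layers thus make identification possible, besides reducing noise.

(2) We construct an estimator that attains, at every node of a sparse network, the minimax rate of an oracle who knows all the effects. It is consistent with $n\log^2n$ edges and $3n^2$ unknown effects.

(3) We show that the estimator runs in polynomial time under the sparsity assumption of [1].

Section 2 reviews earlier work. Sections 3, 4 and 5 give the model, the method and the theorems, and Section 6 concludes. All proofs are in Appendix A.

*Notation.* $\Delta$ is the probability simplex in $\mathbb R^K$, and $|\cdot|$ is the Euclidean or Frobenius norm. We write $u\parallel v$ for proportional vectors and $\mathrm d(u,v)$ for the sine of the angle between their lines. Senders $i$, receivers $j$ and layers $l$ form three *modes*, and each of them is a *unit*. A triple $(i,j,l)$ is a *cell*, and the cells containing a given unit form its *slice*.

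$\operatorname{Av}$ denotes an average over indices. For an array, $\|f\|_p=(\operatorname{Av}|f|^p)^{1/p}$. For a function of units, $\|f\|_2^2$ is the sum of the three mode averages of $|f|^2$. For an $a\times b$ array, $\|\cdot\|_{\rm op}$ is the spectral norm divided by $\sqrt{ab}$. The cut norm is $\|X\|_\square=\max|\operatorname{Av}X_{ijl}u_iv_jw_l|$, over $u,v,w$ with values in $[-1,1]$.

## 2. Related work

### 2.1. Spectral-based methods

Lei and Lin [5] introduced the debiased sum of squared adjacency matrices, which recovers disjoint communities when $\rho^2n^2L\gg\log(n+L)$. Su et al. [6] treated directed networks. Lei, Zhang and Zhu [10] gave low-degree evidence that this condition is necessary, up to logarithms, for polynomial-time recovery.

For mixed memberships [11], spectral methods look for the vertices of a simplex formed by the rows of an eigenvector matrix [12, 13]. Multi-layer and tensor versions appear in [1, 7]. The closest model to ours is that of Park and Arroyo [9], who combine mixed memberships with the layer-specific degrees of [8]. Their method embeds each layer separately and needs it to have rank $K$, which pair effects rule out. Their minimax lower bound does not improve with $L$. It concerns a normalization through one reference layer, whereas ours uses all layers, so it does not conflict with Theorem 2.

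### 2.2. Confounding and fixed effects

Community detection can be adjusted for observed distances or pair covariates [14, 15]. Unobserved effects are treated in the econometric literature, where the target is a regression coefficient. Two-way effects are cancelled by comparing two senders and two receivers [16, 17]. Three-way effects are cancelled on *hexads*, which also involve two layers [3, 4]. These methods use only hexads that contain four suitably placed edges. Muris and Pakel [3] show that, for $L=n$, such hexads disappear when $\rho\ll n^{-3/2}$.

### 2.3. Connections to previous work

Identity (3) below is the classical description of tables without three-way interaction [18], and it also underlies [3, 4]. Replacing a sparse array by a bounded one that is close in cut norm is the dense model idea of Green and Tao [19]. We combine it with weak regularity partitions [20] and the counting lemma for linear hypergraphs [21]. Our refinement step is related to iterative proportional fitting [22], and the last step uses the successive projection algorithm (SPA) [23], as in [1, 12].

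The new ingredients are the rigidity and stability results (Lemmas 1 and 3), the estimation of memberships from the hexads of a dense model, and a gradient method that reaches the oracle rate without estimating any individual effect.

## 3. Model framework: multi-layer MM-ScBM with three-way effects

We address three questions.

- **Question 1:** Do the edge probabilities determine the memberships?
- **Question 2:** How many edges are needed to estimate them, and can this be done in polynomial time?
- **Question 3:** How much accuracy is lost because the effects are unknown?

Fix $K\ge2$. Let $x_i\in\Delta$ and $y_j\in\Delta$ be the rows of the $n\times K$ sending and receiving membership matrices $\Pi_r$ and $\Pi_c$. As in [1], every sending community and every receiving community has at least one pure node. Let $B_1,\dots,B_L$ be $K\times K$ matrices with positive entries.

**Definition 1.** The entries $A_l(i,j)$, for $i,j\in[n]$ and $l\in[L]$, are independent Bernoulli variables with means $\rho T_{ijl}$, where $\rho\in(0,1]$ and
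$$T_{ijl}=\eta_{ij}\,\alpha_{il}\,\gamma_{jl}\,F_{ijl},\qquad F_{ijl}=x_i^\top B_ly_j. \tag{1}$$
The effects $\eta_{ij},\alpha_{il},\gamma_{jl}$ are unknown positive numbers.

As in every degree-corrected mixed membership model [13], the scale of each community must be fixed by convention. Indeed, one can multiply a column of $\Pi_r$ by a constant, divide the corresponding row of each $B_l$ by it, and absorb the renormalization of $x_i$ into the effects. We use this freedom to require that
$$\operatorname{Av}_l\log B_l\ \text{ has equal row sums and equal column sums}, \tag{2}$$
where the logarithm is entrywise.

**Remark 1.** When all effects equal one, (1) is the model of [1]. When $\eta\equiv1$, it is a directed version of the model of [9]. In general, $\eta$ may encode an unknown geography, or a second block structure stronger than the one we seek.

## 4. Methodology

Write $\theta=(\theta_v)$ for the collection of all $x_i$, $y_j$ and $B_l$, indexed by units $v$. For any such collection $\vartheta$, define $F(\vartheta)$ as in (1). A *gauge* $G=(G_r,G_c)$ is a pair of invertible matrices, acting by
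$$G\theta=(G_rx_i,\ G_cy_j,\ G_r^{-\top}B_lG_c^{-1}).$$
It preserves $F$. A *rescaling* multiplies each $\theta_v$ by its own nonzero scalar.

### 4.1. Oracle case

Suppose that $T$ is known. A hexad is a tuple $h=(i,i',j,j',l,l')$. For an array $X$, put
$$X_h^+=X_{ijl}X_{ij'l'}X_{i'jl'}X_{i'j'l},\qquad X_h^-=X_{i'j'l'}X_{i'jl}X_{ij'l}X_{ijl'}.$$
Exchanging the two indices of any one mode exchanges $X^+$ and $X^-$. Both products involve the same twelve effects. If $W_h$ is their product, then
$$T_h^\pm=W_hF_h^\pm. \tag{3}$$
The *hexad ratios* $F_h^+/F_h^-$ are therefore known. They are unchanged by gauges and rescalings. The next lemma shows that they lose no other information.

**Lemma 1.** There are integers $m>K$ and $D\ge2$, depending only on $K$, with the following property. Let $B_1,B_2$ be positive, invertible and not proportional. If $K=2$, let $B_1^{-1}B_2$ have distinct eigenvalues. Then there is a polynomial $Q\not\equiv0$ on $\Delta^{2m}$, of degree at most $D$, such that every configuration $\theta$ of $m$ senders, $m$ receivers and these two layers with $Q\ne0$ satisfies:

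(a) Every real $\tilde\theta$ with nowhere vanishing $F(\tilde\theta)$ and the same hexad ratios is a rescaling of some $G\theta$.

(b) Every first-order deformation of $\theta$ that preserves the hexad ratios is the sum of an infinitesimal gauge and an infinitesimal rescaling.

(c) The $x_i$ lie on no quadric, and any $K$ of them are linearly independent. The same holds for the $y_j$.

An oracle can thus recover the lines through the points $G_rx_i$. Pure nodes and convention (2) then determine $G_r$, and likewise $G_c$.

### 4.2. Real case

In a sparse network, $A_h^+$ may vanish on every hexad with distinct indices. However, any two cells of $X_h^+$ share only one index. Averages of $X_h^+$ are therefore continuous in the cut norm, and $T$ can be estimated in cut norm from few edges. The method below exploits this. It uses small constants $\zeta\ll\delta$, a step size $s$, and large constants $C_0,C_1$.

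*Folds.* If $\rho>(\log n/(nL))^{1/3}$, first delete edges independently to lower $\rho$ to this value. Then assign each edge independently to at most one of several folds. A fold that receives each edge with probability $p$ is represented by its indicator array divided by $p\rho$, denoted $\hat T$. Every step uses new folds, with $p=1/10$ unless stated otherwise. Eight such folds and the refinement folds below have total probability less than one.

*Densification.* Find $\tilde T$ with entries in $[0,1]$ and $\|\tilde T-T\|_\square=O(\zeta)$. The proof of Lemma 5 gives the construction.

*Hexad fit.* Let $\theta^{\rm in}$ minimize
$$\mathcal H_{\tilde T}(\vartheta)=\operatorname{Av}_h\tilde T_h^+\sqrt{F_h^-(\vartheta)/F_h^+(\vartheta)}$$
over all $\vartheta$ with values in fixed $\delta$-nets of $\Delta$ and $[\kappa,1]^{K\times K}$. Here $\kappa$ is the constant of Section 5.

*Unit update.* This step takes a pair $(\tilde\theta,\tilde T)$ and re-estimates each unit $v$ separately. Let $\operatorname{Av}_{h|v}$ average over hexads whose unprimed index in the mode of $v$ equals $v$. Replacing the vector in that position by $z$ turns $F_h^\pm(\tilde\theta)$ into a quadratic form $z^\top P_h^\pm z$, with $P_h^\pm$ symmetric. (For a layer, $z$ is a vectorized matrix.) Form $\hat T_h^+$ by reading the two cells through that position from two new folds, and the other two cells from $\tilde T$. The update minimizes $|\hat\Lambda_v(z)|$ over a $1/n$-net of the unit sphere, where
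$$\hat\Lambda_v(z)=\operatorname{Av}_{h|v}\ \hat T_h^+\,(z^\top P_h^-z)\,(P_h^+\otimes P_h^--P_h^-\otimes P_h^+).$$

*Refinement.* This step starts from unit vectors $\theta^0=(x_i^0,y_j^0,B_l^0)$ and searches the set
$$\Theta=\{\vartheta:\ \vartheta_v-\theta_v^0\perp\theta_v^0\ \text{ and }\ |\vartheta_v-\theta_v^0|\le\sqrt\delta\ \text{ for all }v\}.$$
A *pair function* is a triple of arrays $g=(g_{ij},g_{jl},g_{li})$, distinguished by their index letters. One example is the marginal $M$, with $M_{ij}=\operatorname{Av}_lT_{ijl}$ and similarly for the other pairs. We parametrize the effects relative to this unknown marginal:
$$w=Me^{g},\qquad T(\vartheta,g)_{ijl}=w_{ij}w_{jl}w_{li}F_{ijl}(\vartheta),\qquad \max|g|\le C_0.$$

Two penalties remove redundant directions. First, put $(\operatorname{div}g)_i=\operatorname{Av}_{jl}T_{ijl}(g_{ij}-g_{li})$, and cyclically for the other modes. Second, for a pair $H=(H_r,H_c)$ of traceless matrices, let $\mathcal VH$ have components $H_rx_i^0$, $H_cy_j^0$ and $-H_r^\top B_l^0-B_l^0H_c$, each projected onto $(\theta_v^0)^\perp$. Let $P_0$ be the orthogonal projection onto the range of $\mathcal V$. The objective is
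$$\mathcal L(\vartheta,g)=\operatorname{Av}\big[T(\vartheta,g)-T\log T(\vartheta,g)\big]+\tfrac12\|\operatorname{div}g\|_2^2+\tfrac12\|P_0(\vartheta-\theta^0)\|_2^2.$$
We use the norm $\|(\vartheta,g)\|^2=\|\vartheta\|_2^2+\|g\|_M^2$, where $\|g\|_M^2$ is the sum of the three averages of $Mg^2$. In this norm the gradient is
$$\begin{aligned}\nabla_{g_{ij}}\mathcal L&=e^{g_{ij}}\operatorname{Av}_l\big[w_{jl}w_{li}F_{ijl}(\vartheta)\big]-1+(\operatorname{div}g)_i-(\operatorname{div}g)_j,\\ \nabla_{\vartheta_v}\mathcal L&=\operatorname{Av}_{\text{slice of }v}\Big[\Big(w_{ij}w_{jl}w_{li}-\frac{T}{F(\vartheta)}\Big)\frac{\partial F}{\partial\vartheta_v}\Big]+\big(P_0(\vartheta-\theta^0)\big)_v.\end{aligned}\tag{4}$$
The first line extends cyclically, and $\partial F/\partial\vartheta_v$ is taken within $(\theta_v^0)^\perp$. Because of the weighted norm, the unknown $M$ appears in (4) only inside averages.

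To estimate (4), take a new fold $\hat T$ with marginal $\hat M$. Replace $T$ by $\hat T$. Replace each array of $w$ by the array $\tilde w$ with entries in $[0,e^{C_0}]$ that is closest to $\hat Me^g$ in operator norm. Starting from $(\theta^0,0)$, perform $\lceil C_1\log n\rceil$ projected gradient steps of size $s$, using $p=1/(10k^2)$ at the $k$-th step from the end. The projection acts on each ball and interval separately, so it does not require $M$. Return the final $\vartheta$, called $\theta^1=(x_i^1,y_j^1,B_l^1)$, and $\tilde T^1=\tilde w_{ij}\tilde w_{jl}\tilde w_{li}F(\theta^1)$, with $\tilde w$ computed for the final $g$ from one more fold.

**Algorithm 1.** Input: $A_1,\dots,A_L$, $K$, $\kappa$, $\rho$. Output: $\hat\Pi_r,\hat\Pi_c$.

1. Compute $\tilde T$ by densification and $\theta^{\rm in}$ by the hexad fit.
2. Apply the unit update to $(\theta^{\rm in},\tilde T)$. Choose the signs of the resulting vectors $\theta^0$ so that $F(\theta^0)>0$.
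3. Refine $\theta^0$ to obtain $(\theta^1,\tilde T^1)$.
4. Apply the unit update to $(\theta^1,\tilde T^1)$, obtaining $\hat x_i$ and $\hat y_j$.
5. Put $a_r=\operatorname{Av}_{jl}B_l^1y_j^1$ and rescale $\hat x_i$ so that $a_r^\top\hat x_i=1$. Run SPA on these points, and let the $K$ selected points be the columns of $\hat V_r$. Obtain $\hat V_c$ symmetrically.
6. Let $\beta_k$ be the mean of row $k$ of $\operatorname{Av}_l\log(\hat V_r^\top B_l^1\hat V_c)$. Set $\hat\Pi_r(i,k)\propto e^{\beta_k}\max\{0,(\hat V_r^{-1}\hat x_i)_k\}$, with rows summing to one. Obtain $\hat\Pi_c$ from the column means in the same way.

## 5. Main results

Fix $\kappa>0$. From now on, the positive constants $c,C$ and the tuning constants depend only on $K$ and $\kappa$, unless indicated otherwise.

**Assumption 1.** All effects and all entries of the $B_l$ lie in $[\kappa,1]$. The smallest singular value of each $B_l$ is at least $\kappa$.

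If the $B_l$ were all proportional, the effects would absorb $F$. We therefore need the layers to differ.

**Assumption 2.** For every $i$ and $j$,
$$\operatorname{Av}_{l,l'}\mathrm d(B_l^\top x_i,B_{l'}^\top x_i)\ge\kappa,\qquad \operatorname{Av}_{l,l'}\mathrm d(B_ly_j,B_{l'}y_j)\ge\kappa.$$
If $K=2$, the distance between the two eigenvalues of $B_l^{-1}B_{l'}$ is also at least $\kappa$ on average.

For two generic layers, this only keeps the memberships away from finitely many points. For a fixed generic family of three or more layers, it holds on all of $\Delta$ when $\kappa$ is small.

**Condition 1.** Every polynomial $q$ of degree at most $D$, with $D$ as in Lemma 1, satisfies $\operatorname{Av}_iq(x_i)^2\ge\kappa\max_\Delta q^2$ and $\operatorname{Av}_jq(y_j)^2\ge\kappa\max_\Delta q^2$.

In degree one, this is the balance condition of [1]. In higher degree, it asks that the communities really overlap. It holds for some $\kappa$, with probability tending to one, whenever a fixed fraction of the memberships is drawn from a density on $\Delta$, as in the simulations of [1].

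Let $\mathcal M(\kappa)$ be the class of parameters in Section 3 that satisfy Assumptions 1 and 2 and Condition 1.

**Theorem 1 (Identifiability).** Let $L\ge2$. Suppose that a parameter in $\mathcal M(\kappa)$ and any other parameter of Section 3 give the same edge probabilities. Then their membership matrices agree up to permutations of the sending communities and of the receiving communities. For $L=1$, every pair of membership matrices is compatible with every positive array of edge probabilities.

The next theorem is our main result. Define the per-node error
$$\operatorname{err}(\hat\Pi,\Pi)=\min_{\sigma}\max_{i\in[n]}\sum_{k}|\hat\Pi(i,k)-\Pi(i,\sigma(k))|,$$
where $\sigma$ ranges over permutations of $[K]$.

**Theorem 2 (Estimation).** Let $2\le L\le n$ and $n\rho L\gg\log n$. Uniformly over $\mathcal M(\kappa)$, with probability $1-o(1)$, Algorithm 1 satisfies
$$\operatorname{err}(\hat\Pi_r,\Pi_r)+\operatorname{err}(\hat\Pi_c,\Pi_c)\le C\sqrt{\frac{\log n}{n\rho L}}+C\Big(\frac{\log n}{nL}\Big)^{1/3}.$$
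If also $\rho^2n^2L\gg\log n$, the algorithm runs in time polynomial in $n$.

The first term dominates when $\rho\le(\log n/(nL))^{1/3}$. This includes all networks with $n\rho\le n^{1/3}$. In that range the rate cannot be improved.

**Theorem 3 (Lower bound).** Let $\rho\le1/2$, $n\rho L\gg\log n$, and $n$ be large. Fix a parameter in $\mathcal M(2\kappa)$ and reveal everything except $\Pi_r$, including all the effects. For every estimator there is a choice of $\Pi_r$, keeping the parameter in $\mathcal M(\kappa)$, such that
$$\mathbb P\Big(\operatorname{err}(\hat\Pi_r,\Pi_r)\ge c\sqrt{\log n/(n\rho L)}\Big)\ge\tfrac12.$$

In sparse networks, bounded three-way confounding therefore costs only a constant factor.

**Remark 2.** The expected number of hexads with distinct indices and $A_h^+=1$ is at most $(\rho^2n^2L)^2$. Take $L=n$. If $\rho=n^{-3/2}\log n$, there are about $\log^4n$ of them, so almost no node lies in one. Theorem 2 still estimates every membership within $O(n^{-1/4})$ in polynomial time. If $\rho=n^{-2}\log^2n$, there are none with high probability, and the estimator remains uniformly consistent.

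**Remark 3.** For the model without effects, [1, Theorem 1] states the rate $\sqrt{\log(n+L)/(\rho^2n^2L)}+1/n$. Theorem 2 improves this by a factor of at least $\sqrt{n\rho}$ when $n\rho\to0$. When $n\rho\to\infty$ and $L\le n$, Theorem 3 shows that the stated rate cannot hold. The proof in [1] restricts attention to a very sparse regime.

## 6. Conclusion

Two layers suffice to separate overlapping communities from bounded but otherwise arbitrary pair and node–layer confounding. In sparse networks, the confounding does not change the minimax per-node rate.

The results have limits. They assume that $K$, $\kappa$ and $\rho$ are known, although any upper bound on $\rho$ of the right order will do after reducing $\kappa$. Condition 1 excludes networks in which all nodes are pure. The constants come from compactness arguments, and the exponent of the running time depends on them, so Algorithm 1 is a theoretical construction and we report no experiments. A practical version, unbounded effects, and the optimal rate in dense networks remain open.

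## Appendix A. Proofs of theoretical results

### A.1. Proof of Lemma 1

Consider a unit with vector $a$ whose slice of $F$ has no zero entry. Let $r(z)$ be the matrix obtained by computing this slice with $z$ in place of $a$ and dividing entrywise by the true slice. For a sender, $r(z)_{jl}=z^\top B_ly_j/a^\top B_ly_j$. Call a matrix *additive* if it is a function of the row plus a function of the column. Call the unit *located* if $z$ is a multiple of $a$ whenever $r(z)$ is additive or has rank at most one.

**Lemma 2.** Work over $\mathbb C$, with invertible layers. A sender $a$ is located if the receivers lie on no quadric and $B_l^\top a\nparallel B_{l'}^\top a$ for some $l,l'$. The symmetric statement holds for receivers. A layer is located if neither the senders nor the receivers lie on a quadric.

*Proof.* Let $z\ne0$. For a sender, let $p,p',q,q'$ be the nonzero linear forms $a^\top B_ly$, $a^\top B_{l'}y$, $z^\top B_ly$, $z^\top B_{l'}y$. Rank one gives $t_1qp'=t_2pq'$ with $(t_1,t_2)\ne0$, and additivity gives $qp'-pq'=tpp'$. These quadratic equations hold at every $y_j$, hence identically. In both cases $p$ divides $qp'$. Since $p\nparallel p'$, we get $q\parallel p$ and $z\parallel a$.

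For a layer, put $p=x^\top ay$ and $q=x^\top zy$. The form $p$ is irreducible because $a$ has rank at least two. Relabel so that $r_{11}\ne0$. Then either $r_{ij}=r_{i1}r_{1j}/r_{11}$ for all $i,j$, or $r_{ij}=r_{i1}+r_{1j}-r_{11}$ for all $i,j$. Clearing denominators gives an equation of bidegree $(2,2)$, which must hold identically. It shows that $p$ divides $q(x,y)\,p(x,y_1)\,p(x_1,y)$, so $q\parallel p$. ∎

Put $m_0=K(K+1)/2$, $N_0=2K^2+4Km_0$ and $m=m_0+N_0+1$. In Steps 1 and 2, assume that the affine coordinates of all $x_i,y_j$ are algebraically independent over $\Bbbk_0=\mathbb Q(B_1,B_2)$. Then (c) holds, and by Lemma 2 every unit is located using only the first $m_0$ senders and receivers.

**Step 1: proof of (a).** Write $R(x,y)=x^\top B_1y/x^\top B_2y$, and define $\tilde R$ from $\tilde B_1,\tilde B_2$. Equality of the hexad ratios means that
$$\tilde R(\tilde x_i,\tilde y_j)=u_iv_jR(x_i,y_j)$$
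for nonzero $u_i,v_j$, and we may take $u_1=1$.

Let $\Bbbk$ be generated over $\Bbbk_0$ by $\tilde B_1,\tilde B_2$ and by $x_i,\tilde x_i,y_i,\tilde y_i$ for $i\le m_0$. It contains $u_i,v_i$ for $i\le m_0$, and it has transcendence degree at most $N_0$ over $\Bbbk_0$. There are $N_0+1$ remaining indices. So for some $t>m_0$, the $2K-2$ affine coordinates of $(x_t,y_t)$ are algebraically independent over $\Bbbk$.

Let $E$ be generated over $\Bbbk$ by the ratios of the coordinates of $\tilde x_t$. It contains $R(x_t,y_j)/R(x_t,y_1)$ for $j\le m_0$. By Lemma 2, every automorphism of $\mathbb C$ that fixes $E$ also fixes $x_t$. Hence the coordinates of $x_t$ lie in $E$, and so does $u_t$. The same argument applies to $y_t$. We obtain
$$x_t\parallel\phi(\tilde x_t),\quad y_t\parallel\psi(\tilde y_t),\quad u_t=U(\tilde x_t),\quad v_t=V(\tilde y_t).$$
Here $U,V$ are rational functions over $\Bbbk$, and each of $\phi,\psi$ is a vector of homogeneous polynomials over $\Bbbk$ of a common degree and without a common factor.

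By counting transcendence degrees, $(\tilde x_t,\tilde y_t)$ is a generic point of $\mathbb P^{K-1}\times\mathbb P^{K-1}$ over $\Bbbk$, and $\phi,\psi$ are dominant. Therefore, identically in $(a,b)$,
$$\frac{a^\top\tilde B_1b}{a^\top\tilde B_2b}=U(a)V(b)\frac{P_1(a,b)}{P_2(a,b)},\qquad P_l=\phi(a)^\top B_l\psi(b). \tag{5}$$

The components of $B_l\psi$ are linearly independent. A nonconstant factor of $P_l$ involving only $a$ would thus divide every component of $\phi$, which is impossible. The same holds for $b$.

Next, $P_1$ and $P_2$ are coprime. Choose dense open sets $O_1,O_2$ on which $\phi,\psi$ are defined and have finite fibres. A common irreducible factor would involve both $a$ and $b$, so its zero set would meet $O_1\times O_2$. The image of this intersection would have dimension $2K-3$. But it would lie in $\{x^\top B_1y=x^\top B_2y=0\}$, which has dimension $2K-4$.

Clearing denominators in (5) now shows that $P_l$ divides $a^\top\tilde B_lb$. Hence $\phi$ and $\psi$ are linear and invertible, and $U,V$ are constant. After applying a gauge defined over $\Bbbk$, we have $\tilde B_l\parallel B_l$, $\tilde x_t\parallel x_t$ and $\tilde y_t\parallel y_t$.

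For $j\le m_0$, the number $R(x_t,\tilde y_j)/R(x_t,y_j)$ now lies in $\Bbbk$. Since $x_t$ is generic over $\Bbbk$, the function $R(x,\tilde y_j)/R(x,y_j)$ is constant. Lemma 2 gives $\tilde y_j\parallel y_j$. Similarly $\tilde x_i\parallel x_i$ for $i\le m_0$. These units locate all the others, which proves (a).

**Step 2: proof of (b).** A deformation $(\dot x_i,\dot y_j,\dot B_l)$ preserves the ratios exactly when
$$\dot F_{ij1}/F_{ij1}-\dot F_{ij2}/F_{ij2}=u_i+v_j.$$
We may assume that $u_1=0$ and that the coordinates of each $\dot x_i$ and $\dot y_j$ sum to zero. Define $\Bbbk$ and $t$ as before, with dots in place of tildes.

The equations with $i=t$ and $j\le m_0$ form a linear system for $(\dot x_t,u_t)$ over $\Bbbk(x_t)$. By Lemma 2 its solution is unique. So $\dot x_t=\xi(x_t)$, and likewise $\dot y_t=\chi(y_t)$, for rational vector fields $\xi,\chi$ on $\mathbb P^{K-1}$. Regard them as homogeneous of degree one, modulo radial fields. For rational $U,V$, we have identically
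$$\frac{N_1}{x^\top B_1y}-\frac{N_2}{x^\top B_2y}=U(x)+V(y),\qquad N_l=\xi(x)^\top B_ly+x^\top\dot B_ly+x^\top B_l\chi(y). \tag{6}$$

Suppose that $\xi$ has a pole along an irreducible hypersurface $Z$. At a general point $x\in Z$, its leading coefficient is a vector $f\nparallel x$.

Let $K\ge3$. By (6), $N_1$ vanishes on $\{x^\top B_1y=0\}$. Since $Z$ is infinite, for general $x\in Z$ the hyperplane $\{y:x^\top B_1y=0\}$ is not contained in the poles of $\chi$. Taking leading coefficients gives $f^\top B_1y=0$ on this hyperplane. Hence $f\parallel x$, a contradiction.

Let $K=2$. Subtract (6) at two general values of $y$ and take leading coefficients. This shows that $f^\top B_1y/x^\top B_1y-f^\top B_2y/x^\top B_2y$ is constant in $y$. By Lemma 2, $B_1^\top x=\lambda B_2^\top x$ for some $\lambda$. Then $(B_1-\lambda B_2)^\top f$ is a multiple of $B_1^\top x$. So $\lambda$ is a double eigenvalue of $B_2^{-\top}B_1^\top$, again a contradiction.

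Thus $\xi$, and likewise $\chi$, is a regular vector field on projective space. Such fields are linear. After subtracting an infinitesimal gauge and rescaling, we have $\xi=\chi=0$. Then (6) forces $\dot B_l$ to be a multiple of $B_l$, and $U,V$ to be constant. The last paragraph of Step 1, with the additive case of Lemma 2, shows that the remaining deformation is a rescaling. This proves (b).

**Step 3: the polynomial $Q$.** By the Tarski–Seidenberg theorem, the set of $(B_1,B_2,x,y)$ satisfying (a)–(c) is described by the signs of finitely many polynomials that depend only on $K$. Fix $B_1,B_2$, and let $Q$ be the product of those polynomials that do not vanish identically in $(x,y)$. Its degree is bounded in terms of $K$. Near a point with $Q\ne0$, all the signs are constant. Algebraically independent points are dense and satisfy (a)–(c), so this point does too. ∎

### A.2. Stability and proof of Theorem 1

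Call $\tilde\theta$ *$R$-regular* if $|\tilde\theta_v|\le R$ for all $v$ and $\tilde F=F(\tilde\theta)\ge1/R$. Call a gauge *bounded* if $|G_r^{\pm1}|,|G_c^{\pm1}|\le C$. Put
$$\mathcal D_h=\log\frac{\tilde F_h^+F_h^-}{\tilde F_h^-F_h^+},\qquad \mathcal D(\tilde\theta)=(\operatorname{Av}_h\mathcal D_h^2)^{1/2},\qquad \operatorname{dist}(\tilde\theta,\theta)=\big\|\big(\mathrm d(\tilde\theta_v,\theta_v)\big)_v\big\|_2.$$
For a hexad through $v$, let $F_h^\pm[z]$ be the result of putting $z$ in the position of $v$, and set
$$\Phi_h(z)=F_h^+F_h^-[z]-F_h^-F_h^+[z].$$
Up to sign, this is $F_h^+F_h^-$ times a $2\times2$ minor of $r(z)$.

**Lemma 3.** For every parameter in $\mathcal M(\kappa)$, with constants that may also depend on $R$:

(a) $\operatorname{Av}_{h|v}\Phi_h(z)^2\ge c\,\mathrm d(z,\theta_v)^2$ for every $v$ and every $z$ with $|z|=1$.

(b) For every $R$-regular $\tilde\theta$, there is a bounded gauge $G$ with $\operatorname{dist}(\tilde\theta,G\theta)\le C\mathcal D(\tilde\theta)$.

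*Proof.* It suffices to show that every sequence of parameters has a subsequence along which (a) and (b) hold with fixed constants. Pass to a subsequence along which the empirical laws of $x_i$, $y_j$, $B_l$ converge weakly to $\mu_r,\mu_c,\nu$.

By Assumption 2, the support of $\nu$ contains two matrices as in Lemma 1. Add finitely many points of the support so that the chosen matrices span its linear span. Condition 1 passes to the limit, so we can choose $m$ points in each of the supports of $\mu_r$ and $\mu_c$ with $Q\ne0$. Call all these points the *anchors* $\bar a$. Let the *core* consist of the anchor senders, the anchor receivers and the first two anchor layers.

Eventually every $x_i$ lies in the compact set
$$\Big\{x\in\Delta:\iint\mathrm d(B^\top x,B'^\top x)\,d\nu\,d\nu\ge\kappa/2\Big\}.$$
For $x$ in this set, two anchor layers give nonproportional vectors $B^\top x$. So the anchors locate $x$. They likewise locate every point of the corresponding set for receivers, and every matrix allowed by Assumption 1. We claim that the following hold for all $a$ in some neighbourhood of $\bar a$.

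(i) For $\theta_v$ in these compact sets and $|z|=1$, we have $\sum_h\Phi_h(z)^2\ge c\,\mathrm d(z,\theta_v)^2$. The sum is over hexads consisting of $v$, the first anchor of its mode, and four anchors of the other modes, all taken from $a$.

(ii) For every $R$-regular $\tilde a$ on the core, there is a bounded $G$ with $\max_v\mathrm d(\tilde a_v,(Ga)_v)\le C\sum_h|\mathcal D_h|$. The maximum and the sum are over the core.

If (i) fails, take a convergent sequence of counterexamples with $a\to\bar a$ and $c\to0$. In the limit $r(z)$ has rank at most one, so $z\parallel\theta_v$. Normalize the component of $z$ orthogonal to $\theta_v$ and pass to a limit $f$. The derivative of every minor in direction $f$ vanishes, so $r(f)$ is additive. This contradicts Lemma 2.

If (ii) fails, take a convergent sequence of counterexamples with $a\to\bar a$ and $C\to\infty$. Then $\sum|\mathcal D_h|\to0$. By Lemma 1(a), the limit of $\tilde a$ is a rescaling of some $\bar G\bar a$. By Lemma 1(c), the first $K+1$ senders form a projective frame, and so do the first $K+1$ receivers. Choose $G\to\bar G$ so that $G^{-1}\tilde a$ and $a$ agree projectively on both frames. Rescale $G^{-1}\tilde a$ so that its difference from $a$ is orthogonal to $a_v$ at each $v$. The normalized differences have a nonzero limit, which preserves the hexad ratios to first order and fixes both frames. An infinitesimal gauge that fixes both frames is a rescaling. This contradicts Lemma 1(b).

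A proportion at least $c$ of the units lies in the chosen neighbourhood of each anchor. Draw one such unit for each anchor, uniformly and independently. Taking expectations in (i) proves (a).

For (b), let $e_v^2$ be the sum of $\mathcal D_h^2$ over the hexads in (i). If a hexad uses the same anchor twice, then $\mathcal D_h=0$. Otherwise its indices are independent with bounded densities. So some choice of anchors satisfies
$$\sum_{h\text{ in the core}}\mathcal D_h^2+\|e\|_2^2\le C\mathcal D(\tilde\theta)^2.$$
Apply (ii), replace $\tilde\theta$ by $G^{-1}\tilde\theta$, and rescale by bounded factors. The core is now within $C\mathcal D(\tilde\theta)$ of the truth.

For a layer $v$ and a hexad in (i), $\Phi_h(\tilde\theta_v)$ therefore differs by $O(\mathcal D(\tilde\theta))$ from $F_h^+\tilde F_h^--F_h^-\tilde F_h^+=O(|\mathcal D_h|)$. By (i),
$$\mathrm d(\tilde\theta_v,\theta_v)\le C\big(e_v+\mathcal D(\tilde\theta)\big).$$
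We may choose the anchors so that, in addition, $e_v\le C\mathcal D(\tilde\theta)$ for each anchor layer $v$, by the same expectation bound. Then all anchors are within $C\mathcal D(\tilde\theta)$ of the truth after rescaling, and the last display follows for senders and receivers as well. This proves (b). ∎

*Proof of Theorem 1.* The second parameter $\tilde\theta$ is $R$-regular for some $R$, and $\mathcal D(\tilde\theta)=0$ by (3). By Lemma 3, $\tilde\theta_v=s_v(G\theta)_v$ for some scalars $s_v$. Since $s_is_js_l>0$ on every cell, the signs are constant within each mode. After changing the signs of $G_r$ and $G_c$ if necessary, all $s_v$ are positive.

The pure nodes of the two parameters show that $G_r$ and $G_r^{-1}$ are both nonnegative. So $G_r$ is a permutation matrix times a positive diagonal matrix. By (2), the diagonal matrix is scalar. The same holds for $G_c$, which proves the first claim. For $L=1$, choose $\eta$ to match the given probabilities. ∎

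### A.3. Proof of Theorem 2

Let $\rho$ denote the density after the initial deletion, and put $\epsilon=\sqrt{\log n/(n\rho L)}$. Both sparsity conditions survive the deletion, and $\max(\rho,1/n)\le\epsilon\to0$. It suffices to prove an error bound $C\epsilon$. Note that $\kappa^4\le T\le1$.

Every slice has at least $nL$ cells. By the Chernoff bound, with probability $1-o(1)$ every slice of $A$ has average at most $2\rho$. We also use the matrix Bernstein inequality [24]. In dimension at most $n$, it bounds the spectral norm of a sum of independent centred matrices $Z$ by $C(\sqrt{\sigma^2\log n}+b\log n)$, with probability at least $1-n^{-20}$. Here $b$ bounds the norm of each $Z$, and $\sigma^2$ bounds the norms of $\sum\mathbb EZZ^\top$ and $\sum\mathbb EZ^\top Z$.

**Lemma 4.** Let $\hat T$ be a fold with $p=1/(10k^2)$. Condition on the earlier folds, and suppose that their union $A^<$ has slice averages at most $2\rho$. Let $f$ be an array with entries in $[-1,1]$, determined by these folds. With probability at least $1-n^{-10}$, all slice averages of $(\hat T-T)f$, and the operator norms of its three marginals, are at most $Ck^2\epsilon$ in absolute value.

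*Proof.* Let $p^<$ be the total probability of the earlier folds. Conditionally, the entries of $\hat T$ are independent, with means $T(1-A^<)/(1-p^<\rho T)$. So the bias is at most $2\rho+A^<$ entrywise. Its slice averages are at most $4\rho\le4\epsilon$. By the Schur test, so are the operator norms of its marginals.

Each centred entry has size and variance at most $1/(p\rho)$. Since $L\le n$, Bernstein's inequality applies to each normalized statistic with $b=\sigma^2=1/(p\rho nL)$. It gives $C(k\epsilon+k^2\epsilon^2)$. ∎

We apply Lemma 4 at most $O(n^2)$ times. All statements below hold with probability $1-o(1)$, uniformly over $\mathcal M(\kappa)$.

**Lemma 5.** For fixed $\zeta>0$, one can construct $\tilde T$ with entries in $[0,1]$ and $\|\tilde T-T\|_\square\le C\zeta$. If $\rho^2n^2L\gg\log n$, this takes polynomial time, and $\tilde T$ is constant on the blocks of a partition of each mode into $O_\zeta(1)$ classes.

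*Proof.* Let $X$ be the first fold. The scalar Bernstein inequality and a union bound over $2^{2n+L}$ sign choices give $\|X-T\|_\square\le C/\sqrt{n\rho L}$. So the $[0,1]$-valued array closest to $X$ in cut norm proves the first claim.

Now assume $\rho^2n^2L\gg\log n$. Put
$$\omega=\Big(\epsilon+\frac{\log n}{\rho^2n^2L}\Big)^{-1/2}\to\infty,\qquad \tau=\omega(1+n\rho).$$
Regard arrays as $n\times nL$ matrices with columns $(j,l)$. Obtain $X^\circ$ from $X$ by setting to zero every column with more than $\tau$ edges. With a second fold $Y$, let $S=X^\circ Y^\top/(nL)$ and $\Gamma=TT^\top/(nL)$. Then
$$S-\Gamma=\frac{(X-T)T^\top}{nL}-\frac{(X-X^\circ)T^\top}{nL}+\frac{X^\circ(Y-T)^\top}{nL}.$$

The first term has entries $O(\epsilon)$ by Lemma 4. The entries in row $i$ of the second term are at most $q_i=\operatorname{Av}_{jl}(X-X^\circ)_{ijl}\le C$. The number $N$ of edges in a column satisfies $\mathbb E[N1_{N>\tau}]\le\mathbb EN^2/\tau$, so $\mathbb E\operatorname{Av}_iq_i\le1/\omega$. Hence the second term has operator norm $o(1)$.

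For the third term, condition on $X$. The row sums of $X^\circ$ are at most $CnL$ and its column sums are at most $C\tau/\rho$. Its squared spectral norm is therefore at most $CnL\tau/\rho$. The bias of $Y$ is at most $2\rho+\rho X$ entrywise, and $X^\circ X^\top=X^\circ X^{\circ\top}$. So the bias contributes $O(\rho+\tau/n)=o(1)$ in operator norm. For the centred part, apply matrix Bernstein to the sum over the entries of $Y$. After normalization, $b$ and $\sigma^2$ are at most $C\tau/(\rho^2n^2L)=o(1/\log n)$. We conclude that $\|S-\Gamma\|_{\rm op}=o(1)$.

Let $u_1,\dots,u_r$, with $r=\lceil\zeta^{-2}\rceil$ and $\|u_k\|_2=1$, be the top eigenvectors of $S+S^\top$. Let $P$ project onto their span. Since $\Gamma/n$ is positive semidefinite with trace at most one, $\|(I-P)\Gamma(I-P)\|_{\rm op}\le2\zeta^2$. Thus every function $f_i=\operatorname{Av}_{jl}T_{ijl}v_jw_l$, with $|v_j|,|w_l|\le1$, satisfies $\|f-Pf\|_2\le2\zeta$.

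Truncate each $u_k$ at $\pm r/\zeta$ and round it to a multiple of $\zeta/r$. This changes it by at most $2\zeta/r$ in $\|\cdot\|_1$. Partition the senders according to the rounded values. Each $f$ above is then within $4\zeta$ in $\|\cdot\|_1$ of a function constant on classes. So averaging $T$ over sender classes changes it by at most $8\zeta$ in cut norm.

Partition the receivers in the same way. Averaging does not increase the cut norm, so the array $\bar T$ obtained by averaging over both partitions is within $16\zeta$ of $T$. By Lemma 4, the block averages of a third fold estimate $\bar T$ within $O_\zeta(\epsilon)$ in $\|\cdot\|_1$. Clip them to $[0,1]$ and round them down to multiples of $\zeta$. The resulting array has only $O_\zeta(1)$ distinct layers and satisfies the claim. ∎

We next record the counting inequality. Once $(i',j',l')$ is fixed, each of the cells $(i,j',l')$, $(i',j,l')$, $(i',j',l)$ depends on only one of $i,j,l$. Therefore
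$$\big|\operatorname{Av}_{ijl}X_{ijl}\,Y^1_{ij'l'}Y^2_{i'jl'}Y^3_{i'j'l}\,f(h)\big|\le\|X\|_\square, \tag{7}$$
whenever the $Y^k$ take values in $[-1,1]$ and $f$ is a product of $[-1,1]$-valued functions of single indices. The same holds for each of the four cells.

**Lemma 6.** If $\zeta$ is small enough in terms of $\delta$, then $\operatorname{dist}(\theta^{\rm in},G\theta)\le C\delta$ for a bounded gauge $G$. For the block array of Lemma 5, $\theta^{\rm in}$ can be computed in polynomial time.

*Proof.* By (3) and the exchange symmetry,
$$\mathcal H_T(\vartheta)=\operatorname{Av}_h\sqrt{T_h^+T_h^-}\,\cosh(\mathcal D_h/2).$$
So $\mathcal H_T(\vartheta)-\mathcal H_T(\theta)$ lies between $c\mathcal D(\vartheta)^2$ and $C\mathcal D(\vartheta)^2$.

For net-valued $\vartheta$, expand $\sqrt{F_h^-(\vartheta)/F_h^+(\vartheta)}$ over the indicators of the six net values. Inequality (7) gives $|\mathcal H_{\tilde T}(\vartheta)-\mathcal H_T(\vartheta)|\le C_\delta\zeta\le\delta^2$. Comparing $\theta^{\rm in}$ with the net point nearest to $\theta$ gives $\mathcal D(\theta^{\rm in})\le C\delta$. Now apply Lemma 3(b).

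For a block array, $\mathcal H_{\tilde T}$ depends only on how many units of each class take each net value. There are polynomially many such counts, and we enumerate them. ∎

**Lemma 7.** Let $\tilde\theta$ be $C$-regular and $0\le\tilde T\le C$, both determined by earlier folds. Suppose that $\operatorname{dist}(\tilde\theta,G\theta)\le t$ for a bounded $G$, and that $\|\tilde T-T\|_\square\le t$. Then the output $\hat\theta$ of the unit update satisfies
$$\max_v\mathrm d\big(\hat\theta_v,(G\theta)_v\big)\le C(t+\epsilon).$$

*Proof.* Rescale $G\theta$ to $\theta^\star$, with $|\theta_v^\star|=|\tilde\theta_v|$ and $\|\theta^\star-\tilde\theta\|_2\le Ct$. Define $\Lambda_v$ like $\hat\Lambda_v$, but using $T_h^+$ and $\theta^\star$. We pass from $\Lambda_v$ to $\hat\Lambda_v$ in three steps.

- Replacing $\theta^\star$ by $\tilde\theta$ costs $Ct$, because the summand is a polynomial in five bounded vectors.
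- Replacing the two cells that avoid $v$ by $\tilde T$ costs $Ct$, by (7) applied to each monomial.
- Replacing the other two cells by the two folds, in order, costs $C\epsilon$ by Lemma 4. The weights for the second fold are bounded because the slice averages of the first fold are.

Hence $|\hat\Lambda_v(z)-\Lambda_v(z)|\le C(t+\epsilon)$ for all $v$ and all $|z|=1$.

Put $a=\theta_v^\star$, and compute $P_h^\pm$ and $\Phi_h$ from $\theta^\star$. By (3), $T_h^\pm=W_h^\star F_h^\pm(\theta^\star)$, where $c\le W_h^\star\le C$ and $W^\star$ is invariant under exchanges. Exchanging the indices of a mode other than that of $v$ gives
$$\Lambda_v(z)=\tfrac12\operatorname{Av}_{h|v}W_h^\star\,\Phi_h(z)\,(P_h^+\otimes P_h^--P_h^-\otimes P_h^+).$$
So $\Lambda_v(a)=0$. Lemma 3(a) is preserved, up to constants, by bounded gauges and rescalings. It gives
$$\langle\Lambda_v(z),aa^\top\otimes zz^\top\rangle=\tfrac12\operatorname{Av}_{h|v}W_h^\star\Phi_h(z)^2\ge c\,\mathrm d(z,a)^2.$$
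By antisymmetry, we may replace $aa^\top$ on the left by $aa^\top-|a|^2zz^\top$, whose norm is at most $C\mathrm d(z,a)$. Thus $|\Lambda_v(z)|\ge c\,\mathrm d(z,a)$. Comparing the minimizer with the net point nearest to $a/|a|$ proves the lemma. ∎

By Lemmas 5–7, with $\zeta\le\delta$, step 2 yields $\max_v\mathrm d(\theta_v^0,(G\theta)_v)\le C\delta$. For small $\delta$, the sign of $F(\theta^0)_{ijl}$ is therefore a product of one sign per unit. So the signs can be chosen to make $F(\theta^0)\ge c$. Every element of $\Theta$ is then $C$-regular. None of the constants $c,C$ below depends on $\delta$.

**Lemma 8.** For suitable $C_0,C_1,s$ and small $\delta$, there is $\theta^*\in\Theta$ that is a rescaling of a bounded gauge image of $\theta$, and
$$\|\theta^1-\theta^*\|_2+\|\tilde T^1-T\|_\square\le C\epsilon.$$

*Proof.* **Step 1: the target $\theta^*$.** For traceless $H_r\ne0$, the quadratic map $x\mapsto H_rx\wedge x$ is not identically zero. By Condition 1,
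$$\operatorname{Av}_i|H_rx_i\wedge x_i|^2\ge c|H_r|^2. \tag{8}$$
After conjugation by a bounded gauge and a small perturbation, (8) holds for the senders of every element of $\Theta$. The same is true for receivers. In particular, $\|\mathcal VH\|_2\ge c|H|$.

For $\vartheta\in\Theta$ and small $H$, let $H\cdot\vartheta$ be $(I+H_r,I+H_c)\vartheta$, rescaled into the planes $\theta_v^0+(\theta_v^0)^\perp$. Uniformly over units,
$$H\cdot\vartheta=\vartheta+\mathcal VH+O\big(|H|(\sqrt\delta+|H|)\big). \tag{9}$$
Let $\bar\theta$ be $G\theta$ rescaled into these planes. It is within $C\delta$ of $\theta^0$ at every unit. Let $\mathcal V^+$ be the pseudoinverse of $\mathcal V$. By (9), the map $H\mapsto H-\mathcal V^+(H\cdot\bar\theta-\theta^0)$ sends a ball of radius $C\delta$ into itself. Brouwer's theorem gives a fixed point $H$. Then $\theta^*=H\cdot\bar\theta$ lies in $\Theta$ and satisfies $P_0(\theta^*-\theta^0)=0$.

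Now let $\vartheta\in\Theta$ and $e=\|\vartheta-\theta^*\|_2\le C\sqrt\delta$. Lemma 3(b) gives a bounded $G'$ with
$$\operatorname{dist}(\vartheta,G'\theta^*)\le C\mathcal D(\vartheta)\le Ce.$$
Hence $\operatorname{dist}(\theta^*,G'\theta^*)\le Ce$. Apply (8) to the traceless parts of $G_r'$ and $G_c'$. Up to scalars, $G'=I+H'$ with $|H'|\le Ce$. By (9), $\|\vartheta-\theta^*-\mathcal VH'\|_2\le C\mathcal D(\vartheta)+C\sqrt\delta\,e$. For small $\delta$, this gives
$$\|\vartheta-\theta^*\|_2\le C\mathcal D(\vartheta)+C\|P_0(\vartheta-\theta^*)\|_2. \tag{10}$$

**Step 2: the target $g^*$.** For a pair function $g$, put $g^\Sigma_{ijl}=g_{ij}+g_{jl}+g_{li}$. For a function $f$ of units, let $\operatorname{grad}f$ have entries $f_i-f_j$, $f_j-f_l$ and $f_l-f_i$. Then $(\operatorname{grad}f)^\Sigma=0$ and $\langle g,\operatorname{grad}f\rangle_M=\langle\operatorname{div}g,f\rangle$.

The effects, the marginal $M$, and the absolute values of the rescaling factors in $\theta^*$ are bounded above and below. So $T=T(\theta^*,\bar g)$ for some $\bar g$ with $\max|\bar g|\le C$. Let $f$ minimize $\|\bar g+\operatorname{grad}f\|_M$, and put $g^*=\bar g+\operatorname{grad}f$. Then $T=T(\theta^*,g^*)$ and $\operatorname{div}g^*=0$.

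The last equation reads $f=\mathcal Qf+b$, with $\max|b|\le C$. Here $\mathcal Q$ is a Markov kernel whose row at any unit dominates $c$ times the uniform law on each of the other two modes. Any two rows therefore share mass at least $c$. So the oscillation of $f$ satisfies $\operatorname{osc}f\le(1-c)\operatorname{osc}f+C$. Hence $\max|g^*|\le C$, and we take $C_0$ to be this constant.

We also have, for every pair function $u$,
$$\|u\|_M\le C\|u^\Sigma\|_2+C\|\operatorname{div}u\|_2. \tag{11}$$
To see this, put $f_i=-\operatorname{Av}_lu_{li}$, $f_j=\operatorname{Av}_lu_{jl}$, $f_l=\operatorname{Av}_i(u_{li}+f_i)$, and $r=u-\operatorname{grad}f$. Then
$$r_{ij}=\operatorname{Av}_lu^\Sigma,\qquad r_{jl}=\operatorname{Av}_i(u^\Sigma-r_{ij}),\qquad r_{li}=u^\Sigma-r_{ij}-r_{jl}.$$
So $\|r\|_M\le C\|u^\Sigma\|_2$, while $\|f\|_2\le C\|u\|_M$. Now (11) follows from $\|u\|_M^2=\langle\operatorname{div}u,f\rangle+\langle u,r\rangle_M$.

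**Step 3: contraction.** Let $z=(\vartheta,g)$ be feasible, let $z^*=(\theta^*,g^*)$, and put
$$\ell=\log T(z)-\log T=(g-g^*)^\Sigma+\log F(\vartheta)-\log F(\theta^*).$$
Then $\max|\ell|\le C$ and $\|\ell\|_2\le C\|z-z^*\|$. The alternating sum of $\ell$ over a hexad is $\mathcal D_h$, so $\mathcal D(\vartheta)\le8\|\ell\|_2$. Combining this with (10) and (11),
$$\|z-z^*\|^2\le C\big(\|\ell\|_2^2+\|\operatorname{div}g\|_2^2+\|P_0(\vartheta-\theta^0)\|_2^2\big).$$

The derivative of $\log T(\cdot)$ at $z$ in direction $z-z^*$ differs from $\ell$ by at most $C\sqrt\delta\|z-z^*\|$ in $\|\cdot\|_2$. Also $(T(z)-T)\ell\ge c\ell^2$ and $|T(z)-T|\le C|\ell|$. Therefore, for small $\delta$,
$$\begin{aligned}\langle\nabla\mathcal L(z),z-z^*\rangle&\ge c\|\ell\|_2^2+\|\operatorname{div}g\|_2^2+\|P_0(\vartheta-\theta^0)\|_2^2-C\sqrt\delta\|z-z^*\|^2\\&\ge c\|z-z^*\|^2.\end{aligned}$$
Moreover $\|\nabla\mathcal L(z)\|\le C\|z-z^*\|$. For a small constant $s$, an exact projected gradient step thus multiplies the distance to $z^*$ by at most a constant $q<1$.

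**Step 4: sampling error.** Consider the $k$-th step from the end. Since $w=Me^g$ is a candidate for $\tilde w$, Lemma 4 gives
$$\|\tilde w-w\|_{\rm op}\le2\|(\hat M-M)e^g\|_{\rm op}\le Ck^2\epsilon.$$
The terms of (4) that involve $T$ are slice averages with bounded weights, so Lemma 4 controls them too.

In the remaining terms, replace one factor $w$ by $\tilde w$ at a time. Both $F$ and its derivatives are bounded sums of products of single-index functions. So each error contains an average such as $\operatorname{Av}_l(\tilde w-w)_{jl}f_{li}$, with $f$ bounded. As a function of $(i,j)$, this has $\|\cdot\|_2$ norm at most $C\|\tilde w-w\|_{\rm op}$. Multiplying by bounded factors and averaging further preserves the bound.

Thus the estimated gradient has error at most $Ck^2\epsilon$. For large $C_1$, the final iterate satisfies
$$\|z-z^*\|\le Cq^{C_1\log n}+C\epsilon\sum_{k\ge1}k^2q^{k-1}\le C\epsilon.$$
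Hence $\|T(z)-T\|_2\le C\epsilon$. The same replacement argument gives $\|\tilde T^1-T(z)\|_\square\le C\epsilon$. ∎

*Completion of the proof.* Write $\theta_v^*=s_v(G\theta)_v$, with $G$ bounded. As in the proof of Theorem 1, we may take all $s_v$ positive. By Lemmas 7 and 8, $\mathrm d(\hat x_i,G_rx_i)\le C\epsilon$ for every $i$.

Since $F\ge c$ on the product set $\Theta$, we have $c\le a_r^\top G_rx_i\le C$ for all $i$, including the pure nodes. So $J_r=\operatorname{diag}(G_r^\top a_r)$ has diagonal entries in $[c,C]$. Put $V_r=G_rJ_r^{-1}$. After the rescaling in step 5,
$$\hat x_i=V_r\frac{J_rx_i}{\mathbf 1^\top J_rx_i}+O(\epsilon).$$
Up to the error term, these points are convex combinations of the columns of $V_r$, and they include those columns.

We use [23, Theorem 3]. It states that if such points are perturbed by at most $t\le c$, and the singular values of $V_r$ lie in $[c,C]$, then SPA returns the columns of $V_r$ within $Ct$, up to order. After relabelling, $\hat V_r=V_r+O(\epsilon)$, and likewise $\hat V_c=V_c+O(\epsilon)$.

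The matrices $\hat V_r^\top B_l^1\hat V_c$ differ from $s_lJ_r^{-1}B_lJ_c^{-1}$ by $O(\sqrt\delta)$ for each $l$, and by $O(\epsilon)$ on average. In particular, their entries are at least $c$. By (2), $\beta_k=-\log J_r(k,k)+\beta+O(\epsilon)$ for a bounded $\beta$ that does not depend on $k$. Step 6 therefore returns $x_i+O(\epsilon)$ for every $i$. The same holds for receivers.

Finally, let $\rho^2n^2L\gg\log n$. Step 1 takes polynomial time by Lemmas 5 and 6. Each unit update searches $n^{O(K^2)}$ points. The refinement solves $O(\log n)$ semidefinite programs, for which accuracy $1/n$ suffices. The remaining steps are elementary. ∎

### A.4. Proof of Theorem 3

This is a standard application of Fano's inequality. Set aside one pure sender from each community, and let $t=c_0\sqrt{\log n/(n\rho L)}$. For each of the other $n-K$ senders $i$, form a hypothesis by replacing $x_i$ with $(1-t)x_i+te_k$, where $k$ indexes a smallest coordinate of $x_i$.

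This changes the averages in Assumption 2 by $O(t)$, and those in Condition 1 by at most $\max_\Delta q^2/n$. So all hypotheses lie in $\mathcal M(\kappa)$ for large $n$. Any two of them are at distance at least $t$ in $\operatorname{err}$, because the pure senders that were set aside rule out nontrivial permutations.

Each hypothesis changes $nL$ edge probabilities, each by $O(\rho t)$, and these probabilities lie in $[\kappa^4\rho,1/2]$. Its Kullback–Leibler divergence from the original law is therefore at most $Cn\rho Lt^2\le\frac14\log n$, for small $c_0$. By Fano's inequality, every test among the hypotheses errs with average probability at least
$$1-\frac{\frac14\log n+\log2}{\log(n-K)}\ge\frac12.$$
An estimate with error less than $t/2$ would identify the hypothesis, so the theorem follows. ∎
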